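\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\setenumerate{label=(\alph*),topsep=0.2em,itemsep=0.1em}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ao}{\mathbf A}
\newcommand{\nn}{\boldsymbol\Phi}
\newcommand{\reg}{\mathcal R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\risk}{\mathcal L}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
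\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Norm convergence and optimal rates for\\ data-driven Morozov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven Morozov regularization solves a linear inverse problem by minimizing a learned, non-convex and noise-dependent regularizer under a bound on the residual. Haltmeier, Kowar and Tiefenthaler proved weak convergence along subsequences, assuming that the trained networks converge. We prove convergence in norm with optimal rates. For a quadratic stabilizing term with compact sublevel sets and almost every prior guess, the limit is unique. For every smooth network the error, including its null space component, is then of the order of the classical modulus of continuity plus the error in the network parameters. No convexity, total nonlinearity or source condition is required of the network. For Lipschitz networks we obtain the square root of this bound, and both bounds are sharp. We also characterize the stabilizing terms that give norm convergence for all admissible networks, which corrects the strong convergence theorem of the earlier work. Finally, we prove that training with weight decay towards a random initial value produces convergent networks. The results apply to convolutional networks combined with Sobolev or total variation penalties.
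\end{abstract}

\section{Introduction}

Let $\Ao\colon\X\to\Y$ be a bounded linear operator between real Hilbert spaces. We study the recovery of a signal $x\in\X$ from an observation
\begin{equation}\label{eq:ip}
  y_\delta=\Ao x+\eta_\delta, \qquad \norm{\eta_\delta}\le\delta .
\end{equation}
In problems with incomplete data, $\Ao$ damps some components of $x$ and annihilates others. The accuracy with which the damped components can be recovered is well understood \cite{EHN,SGGHL}. The annihilated components must be supplied by prior information, which is now often learned from examples. This paper shows that, for almost every choice of a prior guess, a smooth learned regularizer supplies them without loss in the order of convergence.

\subsection{Morozov regularization}

Given a regularizer $\reg\colon\X\to[0,\infty]$, Morozov regularization minimizes $\reg$ over all $x$ with $\norm{\Ao x-y_\delta}\le\delta$. As $\delta\to0$ it approximates the $\reg$-minimizing solutions, that is, the minimizers of $\reg$ subject to the exact equation $\Ao x=y$. For a fixed, possibly non-convex $\reg$, Grasmair, Haltmeier and Scherzer \cite{GHS} proved convergence and derived rates in generalized Bregman distances. Such rates rest on a variational source condition, which is a growth condition for $\reg$ at the unknown solution. For convex regularizers a condition of this type holds in great generality \cite{Fl}, but with a rate function that depends on the solution and is not explicit.

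\subsection{Neural network regularizers}

Haltmeier, Kowar and Tiefenthaler \cite{HKT} introduced data-driven Morozov (DD-Morozov) regularization,
\begin{equation}\label{eq:morozov}
  x_\delta\in\argmin\{\reg_\delta(x)\mid \norm{\Ao x-y_\delta}\le\delta\},
  \qquad
  \reg_\delta(x)=\tfrac12\norm{\nn_{\theta(\delta)}(x)-x}^2+\lambda\Q(x).
\end{equation}
The network $\nn_{\theta(\delta)}$ is trained for the noise level $\delta$, the stabilizing term $\Q$ is chosen by the user, and $\lambda>0$. Their main result \cite[Theorem~2.4]{HKT} assumes that the networks are weakly continuous and converge to a limit network. It gives weak convergence along subsequences to $\reg_0$-minimizing solutions. Norm convergence is stated in \cite[Theorem~2.6]{HKT} under the further assumptions that this solution $x^+$ is unique and that $\reg_0$ is totally nonlinear at $x^+$. No rate is given. The authors ask how convergence of the networks and total nonlinearity can be guaranteed in training.

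We improve these results in three ways.
\begin{enumerate}
\item \emph{Optimal rates.} Let $\V$ be a Hilbert space compactly embedded in $\X$, and let $\Q=\norm{\cdot-x_0}_\V^2$ with a Gaussian prior guess $x_0$ of arbitrarily small variance. Our main result, Theorem~\ref{thm:main}, shows for every smooth architecture and every $y\in\Ao(\V)$ that almost surely $x^+$ is unique and
\[
  \norm{x_\delta-x^+}=O\bigl(\omega(\delta)+\abs{\theta(\delta)-\theta(0)}\bigr).
\]
Here $\omega$ is the modulus of continuity of the classical minimum norm problem, which involves no network. For Lipschitz architectures and a suitable law of $x_0$, the square root of this bound holds. Neither bound can be improved, and the exceptional null set cannot be removed (Theorem~\ref{thm:sharp}). Theorem~\ref{thm:general} treats general $\Q$, including total variation (TV).

\item \emph{Norm convergence without randomization.} Norm convergence holds for all admissible networks if $\Q$ has the Radon--Riesz property, and for compact injective $\Ao$ only then (Theorem~\ref{thm:strong}). The necessity part shows that \cite[Theorem~2.6]{HKT} does not hold as stated.

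\item \emph{Convergence of the trained networks.} If weight decay towards a random initial value is added to the loss of \cite{HKT}, then $\theta(\delta)\to\theta(0)$ with an explicit rate (Theorem~\ref{thm:train}).
\end{enumerate}

Earlier rates for learned non-convex regularizers concern network Tikhonov (NETT) regularization and its variants \cite{NETT,aNETT,AH,OH}. They assume source conditions or variational inequalities that involve the trained network. Convergence of critical points of weakly convex regularizers is studied in \cite{Sh}. Null space networks \cite{SAH,HH} attain the classical rates because their null space component is, by construction, a Lipschitz function of the remaining component. In \eqref{eq:morozov} the null space component solves a non-convex problem and may jump. We show that the required Lipschitz estimate nevertheless holds at $x^+$ almost surely.

The idea that a linear perturbation makes a minimization problem well-posed is classical; see Stegall \cite{St} and, for Gaussian perturbations, Kim and Pollard \cite[Lemma~2.6]{KP}. In finite dimensions, generic quadratic growth follows from Alexandrov's theorem, and more is known for semialgebraic problems \cite{DIL}. Ota \cite{Ota} recently obtained sharp dimension-free bounds for the near-maximizers of a Gaussian process with drift, and described their behavior for vanishing tolerance. Our Lemma~\ref{lem:growth} is an estimate of the same kind. We claim no priority for it, and prove it in the form that we need.

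\subsection{Outline}

Section~\ref{sec:theory} contains the convergence analysis, the rates and the training result. Section~\ref{sec:appl} verifies all hypotheses for convolutional networks in two model problems. Section~\ref{sec:summary} summarizes the results and their limitations.

\section{Theory}\label{sec:theory}

For $\delta\ge0$ we write $\nn_\delta=\nn_{\theta(\delta)}$ and $\F_\delta(x)=\norm{\nn_\delta(x)-x}^2/2$, so that $\reg_\delta=\F_\delta+\lambda\Q$. We set $K_M=\{x\in\X\mid\Q(x)\le M\}$. Weak (semi)continuity is understood sequentially. The exact data satisfy $y\in\Ao(\dom\Q)$. Statements about $x_\delta$ refer to all $y_\delta$ with $\norm{y_\delta-y}\le\delta$ and all solutions of \eqref{eq:morozov}.

\subsection{Convergence analysis}

\begin{assumption}\label{ass}\mbox{}
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item\label{a1} $\Q\colon\X\to[0,\infty]$ is weakly lower semicontinuous, proper and coercive.
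\item\label{a2} Every $\F_\delta$, $\delta\ge0$, is weakly lower semicontinuous on every $K_M$.
\item\label{a3} If $\delta_n\to0$ and $x_n\rightharpoonup x$ within some $K_M$, then $\F_0(x)\le\liminf_n\F_{\delta_n}(x_n)$.
\item\label{a4} $\F_\delta(x_\star)\to\F_0(x_\star)$ as $\delta\to0$ for some $\reg_0$-minimizing solution $x_\star$ of $\Ao x=y$.
\end{enumerate}
\end{assumption}

We denote by (H) the hypotheses of \cite{HKT}. They consist of \ref{a1}, weak continuity of all $\nn_\delta$, and convergence $\nn_\delta\to\nn_0$, both weakly uniformly on bounded sets and in norm at the $\reg_0$-minimizing solutions. They imply Assumption~\ref{ass} because the norm is weakly lower semicontinuous. We need the weaker assumption because pointwise nonlinear activations are not weakly continuous on $L^2$. The next two statements follow the arguments of \cite{HKT}.

\begin{lemma}[Existence]\label{lem:exist}
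Under \ref{a1} and \ref{a2}, problem \eqref{eq:morozov} has a solution for every $\delta\ge0$.
\end{lemma}

\begin{proof}
The feasible set is weakly closed and meets $\dom\Q$. A minimizing sequence eventually lies in some $K_M$. This set is weakly sequentially compact, and $\reg_\delta$ is weakly lower semicontinuous on it.
\end{proof}

\begin{theorem}[Weak convergence]\label{thm:weak}
Let Assumption~\ref{ass} hold, let $\delta_n\to0$ and put $x_n=x_{\delta_n}$. Then $(x_n)$ lies in some $K_M$. The limit $x^+$ of any weakly convergent subsequence is an $\reg_0$-minimizing solution, and along this subsequence $\reg_{\delta_n}(x_n)\to\reg_0(x^+)$ and $\Q(x_n)\to\Q(x^+)$.
\end{theorem}

\begin{proof}
Since $x_\star$ is feasible, $\lambda\Q(x_n)\le\reg_{\delta_n}(x_n)\le\reg_{\delta_n}(x_\star)\to\reg_0(x_\star)$. This gives the first claim. Pass to a subsequence with $x_n\rightharpoonup x^+$. From $\norm{\Ao x_n-y}\le2\delta_n$ we get $\Ao x^+=y$. Hence
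\begin{align*}
 \reg_0(x_\star)\le\F_0(x^+)+\lambda\Q(x^+)
 &\le\liminf_n\F_{\delta_n}(x_n)+\lambda\liminf_n\Q(x_n)\\
 &\le\liminf_n\F_{\delta_n}(x_n)+\lambda\limsup_n\Q(x_n)
 \le\limsup_n\reg_{\delta_n}(x_n)\le\reg_0(x_\star).
\end{align*}
Equality holds throughout. The second inequality is valid term by term, so the remaining claims follow.
\end{proof}

The convergence of $\Q(x_n)$ allows us to put the condition for norm convergence on $\Q$ alone. The following property is familiar from Tikhonov regularization \cite{SGGHL}.

\begin{definition}[Radon--Riesz property]
The functional $\Q$ has the Radon--Riesz property if $z_n\rightharpoonup z$ and $\Q(z_n)\to\Q(z)<\infty$ imply $\norm{z_n-z}\to0$.
\end{definition}

Examples are $\Q=\norm{\cdot}^2$ and every $\Q$ with compact sublevel sets.

\begin{theorem}[Strong convergence]\label{thm:strong}
Let $\Q$ satisfy \ref{a1}.
\begin{enumerate}
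\item Suppose that $\Q$ has the Radon--Riesz property. Then in Theorem~\ref{thm:weak} every weakly convergent subsequence converges in norm, and the distance of $x_n$ to the set of $\reg_0$-minimizing solutions tends to zero.
\item Suppose that $\Q$ does not have this property, and let $\Ao$ be compact and injective. Then there are $x^+\in\dom\Q$, noise levels $\delta_n\to0$ and affine networks satisfying \textup{(H)}, with $\reg_0=\norm{\cdot-x^+}^2/2+\lambda\Q$, such that for $y_{\delta_n}=y=\Ao x^+$ every choice of minimizers satisfies $\inf_n\norm{x_{\delta_n}-x^+}>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:weak}, since every subsequence of $(x_n)$ has a weakly convergent subsequence.

For (b), choose $z_n\rightharpoonup x^+$ in $\dom\Q$ with $\Q(z_n)\to\Q(x^+)$ and $a_n:=\norm{z_n-x^+}\ge a>0$. Then $e_n:=(z_n-x^+)/a_n\rightharpoonup0$. Since $\Ao$ is compact, $\delta_n:=1/n+\sup_{k\ge n}\norm{\Ao z_k-y}$ decreases strictly to zero. Let $q_n=\min\{\Q(x)\mid\norm{\Ao x-y}\le\delta_n\}$. Theorem~\ref{thm:weak} for $\nn_\delta=\Id$ and the injectivity of $\Ao$ give $q_n\to\Q(x^+)$. We can therefore choose $t_n\to0$ with
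\[
  t_n^2a^2/8>\lambda\bigl(\Q(z_n)-q_n\bigr).
\]
With $s_n(x)=\inner{x-x^+,e_n}$, define
\[
  \nn_{\delta_n}(x)=x^++\bigl[s_n(x)+t_n(a_n-s_n(x))\bigr]e_n ,
\]
and put $\nn_\delta(x)=x^+$ for all other $\delta\ge0$. These maps are affine and continuous, hence weakly continuous. The bracket is bounded on bounded sets, uniformly in $n$, and tends to zero for each $x$. As $e_n\rightharpoonup0$, (H) holds.

The point $z_n$ is feasible and $\F_{\delta_n}(z_n)=0$. If $x$ is feasible and $\norm{x-x^+}\le a/2$, then the $e_n$-component of $\nn_{\delta_n}(x)-x$ has modulus at least $\abs{t_n}a/2$. Thus
\[
  \reg_{\delta_n}(x)\ge t_n^2a^2/8+\lambda q_n>\lambda\Q(z_n)=\reg_{\delta_n}(z_n),
\]
and $x$ is not a minimizer.
\end{proof}

\begin{remark}[Total nonlinearity is not sufficient]
Let $\X=\ell^2$ and $\Q(x)=(\norm{x}-1)_+^2$. In (b) we may take $x^+=0$ and an orthonormal sequence $(z_n)$. Then $\reg_0$ is differentiable and its Bregman distance at $0$ is at least $\norm{x}^2/2$. So $\reg_0$ is totally nonlinear at the unique solution, and norm convergence fails, contrary to \cite[Theorem~2.6]{HKT}. The proof given there passes from $\reg_{\delta_n}(x_n)\to\reg_0(x^+)$ to $\reg_0(x_n)\to\reg_0(x^+)$. This step is valid if $\F_\delta\to\F_0$ uniformly on bounded sets, for example for a noise-independent network, but not under (H).
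\end{remark}

\subsection{Uniqueness and rates for general stabilizing terms}

From now on $\X$ is separable. We recall that a centered Gaussian process with continuous paths on a compact metric space has an integrable maximum \cite{LT}. We also use Hopf's maximal inequality \cite{Kr}: if $T$ is a Markov operator with invariant probability measure $\Prob$, and $\varphi\in L^1(\Prob)$, then
\begin{equation}\label{eq:hopf}
 \Prob\Bigl(\sup_{k\ge1}\frac1k\sum_{j=0}^{k-1}T^j\varphi>\Lambda\Bigr)\le\frac{\E\varphi_+}{\Lambda}
 \qquad\text{for all }\Lambda>0 .
\end{equation}

\begin{lemma}[Quadratic growth]\label{lem:growth}
Let $K$ be a compact metrizable space and $f\colon K\to\R\cup\{\infty\}$ proper and lower semicontinuous. Let $W$ be a centered Gaussian process on $K$ with continuous paths and $\E\max_KW\le w$, and put $d(x,x')^2=\E(W(x)-W(x'))^2$. For each $\kappa>0$, with probability at least $1-16\pi\kappa w$, every minimizer $\hat x$ of $\En=f-W$ satisfies
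\[
  \En(x)-\En(\hat x)\ge\kappa\,d(x,\hat x)^2\qquad\text{for all }x\in K .
\]
\end{lemma}

\begin{proof}
We may assume $16\pi\kappa w<1$. First let $K$ be finite and $f$ real-valued. After subtracting from $W$ its value at one point, we can write $W(x)=\inner{g,a_x}$, where $g$ is a standard Gaussian vector in $\R^n$ and one of the vectors $a_x$ is zero. Put
\[
  G(g)=\max_x\bigl(\inner{g,a_x}-f(x)\bigr),\qquad H(g)=\max_x\inner{g,a_x}.
\]
Then $H\ge0$ and $\E H\le w$. Consider the Ornstein--Uhlenbeck semigroup $T_tG(g)=\E'G(e^{-t}g+b_tg')$, where $b_t=(1-e^{-2t})^{1/2}$ and $\E'$ averages over an independent copy $g'$ of $g$. It preserves the law of $g$. Set $\varphi_t=(T_tG-G)/t$.

Fix $g$, a minimizer $\hat x$ and a point $x$. Write $q=\En(x)-\En(\hat x)$ and $r=d(x,\hat x)=\abs{a_x-a_{\hat x}}$. Keeping only $x$ and $\hat x$ in the maximum gives
\[
 G(e^{-t}g+b_tg')\ge G(g)-tH(g)+b_t\inner{g',a_{\hat x}}
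   +\bigl(b_t\inner{g',a_x-a_{\hat x}}-q\bigr)_+ .
\]
For a standard normal variable $Z$ we have $\E(b_trZ-q)_+\ge\E[(b_trZ-q)\mathbf 1_{Z>0}]$. Therefore
\begin{equation}\label{eq:ou}
  t\bigl(\varphi_t(g)+H(g)\bigr)\ge\frac{b_tr}{\sqrt{2\pi}}-\frac q2 .
\end{equation}
The choice $x=\hat x$ shows $\varphi_t\ge-H$. Since $\E\varphi_t=0$, it follows that $\E(\varphi_t)_+\le w$.

The semigroup property gives $\varphi_{ks}=k^{-1}\sum_{j<k}T_s^j\varphi_s$. By \eqref{eq:hopf}, $\Prob(\sup_k\varphi_{ks}>\Lambda)\le w/\Lambda$. For $s=2^{-m}$ these events increase with $m$, and $\varphi_t(g)$ is continuous in $t>0$. Hence $\Prob(\sup_{t>0}\varphi_t>\Lambda)\le w/\Lambda$. Also $\Prob(H>\Lambda)\le w/\Lambda$. Take $\Lambda=1/(8\pi\kappa)$ and note that $b_t\ge\sqrt t$ for $t\le1/2$. Outside an event of probability at most $16\pi\kappa w$, inequality \eqref{eq:ou} gives
\[
  q\ge\frac{2r\sqrt t}{\sqrt{2\pi}}-4\Lambda t
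  \qquad\text{for all }x,\ \hat x\text{ and }0\le t\le1/2 .
\]
Any two points satisfy $d(x,x')/\sqrt{2\pi}=\E\max\{W(x),W(x')\}\le w$. Thus $\sqrt t=r/(4\Lambda\sqrt{2\pi})\le2\pi\kappa w<1/8$ is admissible, and it yields $q\ge r^2/(8\pi\Lambda)=\kappa r^2$.

In the general case choose $x_1,x_2,\ldots\in\dom f$ such that the points $(x_j,f(x_j))$ are dense in the graph of $f$ over $\dom f$. By the finite case and the triangle inequality,
\[
 \sqrt\kappa\,d(x,x')\le\bigl(\En(x)-\min\nolimits_K\En\bigr)^{1/2}+\bigl(\En(x')-\min\nolimits_K\En\bigr)^{1/2}
\]
holds for all $x,x'\in\{x_1,\dots,x_n\}$ with probability at least $1-16\pi\kappa w$. These events decrease in $n$, so their intersection obeys the same bound. The function $d$ is continuous, because almost sure convergence of Gaussian variables to zero forces their variances to zero. On the intersection, the inequality therefore extends to all $x,x'\in\dom f$. Now take $x'=\hat x$.
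\end{proof}

\begin{definition}[Gaussian tilt]
A Gaussian tilt for $\Q$ is a centered Gaussian process $W$ on $\dom\Q$ whose paths are weakly continuous on every $K_M$, and for which $d(x,x')>0$ whenever $x\neq x'$. We denote by $\Omega$ the event that $\abs W\le\lambda\Q/2+c$ for some constant $c$.
\end{definition}

For example, one can take $W=\inner{b,\cdot}$ with a non-degenerate centered Gaussian vector $b\in\X$. If $\Q$ grows superlinearly, then $\Omega$ is the sure event.

On $\Omega$, the regularizer $\reg^W_\delta:=\reg_\delta-W$ is again of the form \eqref{eq:morozov} up to a constant, with stabilizing term $\Q+(c-W)/\lambda$. This term lies between $\Q/2$ and $3\Q/2+2c/\lambda$, and $W$ is weakly continuous on each $K_M$. Hence \ref{a1}--\ref{a3} and the Radon--Riesz property carry over. We define
\begin{align*}
 \gamma(\delta)&=\min\{\reg_0^W(x)\mid\Ao x=y\}-\min\{\reg_0^W(x)\mid\norm{\Ao x-y}\le\delta\},\\
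 \varepsilon_M(\delta)&=\sup\{\abs{\F_\delta(x)-\F_0(x)}\mid x\in K_M\}.
\end{align*}

\begin{theorem}[Almost sure uniqueness and rates]\label{thm:general}
Assume \ref{a1}--\ref{a3} and $\F_\delta\to\F_0$ pointwise on $\dom\Q$. Let $W$ be a Gaussian tilt and let $x_\delta$ be computed with $\reg^W_\delta$. Let $\psi\colon[0,\infty)\to[0,\infty)$ be continuous, concave and strictly increasing, with $\psi(0)=0$. Almost surely on $\Omega$ the following hold.
\begin{enumerate}
\item The $\reg_0^W$-minimizing solution $x^+$ is unique and $x_\delta\rightharpoonup x^+$. The convergence is in norm if $\Q$ has the Radon--Riesz property.
\item If $\gamma(\delta)=O(\psi(\delta))$, then for every $M$ there are $\kappa,C>0$ with
\begin{equation}\label{eq:vsc}
 \kappa\,d(x,x^+)^2\le\reg_0^W(x)-\reg_0^W(x^+)+C\psi(\norm{\Ao x-y})\qquad\text{for all }x\in K_M .
\end{equation}
Moreover, $d(x_\delta,x^+)^2=O(\psi(\delta)+\varepsilon_M(\delta))$ for some $M$.
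\end{enumerate}
\end{theorem}

\begin{proof}
Each $K_M$ is compact and metrizable in the weak topology. On it consider the lower semicontinuous functions $f=\reg_0+C\psi(\norm{\Ao(\cdot)-y})$ for $C\in\N\cup\{\infty\}$, where $\infty\cdot0=0$. They are proper for large $M\in\N$. There are countably many pairs $(M,C)$. By Lemma~\ref{lem:growth}, almost surely each $f-W$ has quadratic growth, with some $\kappa>0$, at each of its minimizers on $K_M$.

Any two $\reg_0^W$-minimizing solutions lie in a common $K_M$, so the case $C=\infty$ gives uniqueness. Theorems~\ref{thm:weak} and~\ref{thm:strong} then give (a).

On $\Omega$ the function $\gamma$ is bounded. Under the hypothesis of (b) there is thus $C\in\N$ with $\gamma\le C\psi$ on $[0,\infty)$. This means that $x^+$ minimizes $f-W$. Quadratic growth at $x^+$ is \eqref{eq:vsc}, first for large $M$ and hence for all $M$. For small $\delta$, the inequality $\reg^W_\delta(x_\delta)\le\reg^W_\delta(x^+)$ places $x_\delta$ and $x^+$ in a fixed $K_M$. It also gives $\reg_0^W(x_\delta)-\reg_0^W(x^+)\le2\varepsilon_M(\delta)$. Since $\psi(\norm{\Ao x_\delta-y})\le\psi(2\delta)\le2\psi(\delta)$, the rate follows from \eqref{eq:vsc}.
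\end{proof}

Thus the variational source condition \eqref{eq:vsc} follows almost surely from a bound on the optimal values alone. Section~\ref{sec:tv} derives such a bound from Lipschitz continuity.

\subsection{Optimal rates for quadratic stabilizing terms}

For quadratic $\Q$ no hypothesis on $\gamma$ is needed. Let the parameters $\theta(\delta)$ lie in a compact set $\Theta\subseteq\R^P$, and let $\U$ be a normed space continuously embedded in $\X$. One may take $\U=\X$; in Section~\ref{sec:appl} we use $\U=L^\infty$. For $\xi=(\theta,x,z)$ put
\[
 \ell(\xi)=\tfrac12\norm{\nn_\theta(x)-z}^2,\qquad \abs\xi=\abs\theta+\norm x+\norm z,
\]
where the norms are those of $\X$. We write $\Delta_{h,k}\ell(\xi)=\ell(\xi+h+k)-\ell(\xi+h)-\ell(\xi+k)+\ell(\xi)$.

\begin{definition}[Lipschitz and smooth architectures]\label{def:arch}
The architecture $(\nn_\theta)_{\theta\in\Theta}$ is called Lipschitz if for every bounded $B\subseteq\Theta\times\U\times\U$ there is $L$ with $\abs{\ell(\xi)-\ell(\xi')}\le L\abs{\xi-\xi'}$ on $B$. It is called smooth if, in addition, $L$ can be chosen such that $\abs{\Delta_{h,k}\ell(\xi)}\le L\abs h\abs k$ whenever the four points involved lie in $B$.
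\end{definition}

No smallness of $L$ is required. Let $\V\neq\{0\}$ be a Hilbert space that is embedded continuously in $\U$ and compactly in $\X$. We take
\[
  \Q(x)=\norm{x-x_0}_\V^2\quad\text{for }x\in\V,\qquad \Q(x)=\infty\quad\text{otherwise}.
\]
Its sublevel sets are compact in $\X$, so Lemma~\ref{lem:exist} applies to every Lipschitz architecture.

The prior guess $x_0$ is a centered Gaussian vector in $\V$. We assume that it is non-degenerate, which means that $\norm h_*:=(\E\inner{x_0,h}_\V^2)^{1/2}$ is a norm on $\V$. We call $x_0$ \emph{white} if $\norm h_*=\sigma\norm h$ for some $\sigma>0$. A white $x_0$ exists if the embedding $\V\subseteq\X$ is Hilbert--Schmidt. Indeed, take $x_0=\sigma\sum_k\norm{e_k}\zeta_ke_k$, with independent standard normal $\zeta_k$ and an orthonormal basis $(e_k)$ of $\V$ that is orthogonal in $\X$.

Let $N=\ker(\Ao)\cap\V$ and let $N^\perp$ be its orthogonal complement in $\V$. We write $x_\delta=v_\delta+u_\delta$ with $v_\delta\in N^\perp$ and $u_\delta\in N$, and denote by $v^+$ the solution of $\Ao v=y$ in $N^\perp$. The classical modulus of continuity is
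\[
 \omega(\delta)=\max\{\norm v\mid v\in N^\perp,\ \norm v_\V\le1,\ \norm{\Ao v}\le\delta\}.
\]
It tends to zero with $\delta$, because the embedding is compact and $\Ao$ is injective on $N^\perp$.

\begin{theorem}[Optimal rates]\label{thm:main}
Assume one of the following:
\begin{enumerate}
\item the architecture is smooth, and $\beta=1$;
\item the architecture is Lipschitz, $x_0$ is white, and $\beta=1/2$.
\end{enumerate}
For $p\in(0,1)$ and $\varrho>0$ there is a constant $C$, independent of $\Ao$, $y$ and $\theta(\cdot)$, with the following property. Fix $\theta(0)\in\Theta$ and $y\in\Ao(\V)$ with $\norm{v^+}_\V\le\varrho$. With probability at least $1-p$, the $\reg_0$-minimizing solution $x^+$ is unique and, simultaneously for all $\delta>0$, $\theta(\delta)\in\Theta$, $y_\delta$ and $x_\delta$,
\begin{equation}\label{eq:main}
 \norm{x_\delta-x^+}\le C\bigl(\norm{v_\delta-v^+}+\abs{\theta(\delta)-\theta(0)}\bigr)^\beta,
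 \quad \norm{v_\delta-v^+}\le C\omega(\delta),\quad \norm{x_\delta}_\V\le C .
\end{equation}
In particular, $\norm{x_\delta-x^+}=O\bigl((\omega(\delta)+\abs{\theta(\delta)-\theta(0)})^\beta\bigr)$ almost surely.
\end{theorem}

\begin{proof}
\emph{Step 1: a priori bounds.} Choose $r_0$ with $\Prob(\norm{x_0}_\V>r_0)\le p/2$, and suppose $\norm{x_0}_\V\le r_0$. The point $v^+$ is feasible for all $\delta\ge0$, so
\[
 \lambda\norm{x_\delta-x_0}_\V^2\le\sup\{\ell(\theta,v,v)\mid\theta\in\Theta,\ \norm v_\V\le\varrho\}+\lambda(\varrho+r_0)^2<\infty .
\]
Hence there is a deterministic $r\ge\max\{1,\varrho\}$ that bounds the $\V$-norm of all $x_\delta$ and of all $\reg_0$-minimizing solutions. Then $\norm{v_\delta-v^+}_\V\le2r$ and $\norm{\Ao(v_\delta-v^+)}\le2\delta$, which gives $\norm{v_\delta-v^+}\le2r\omega(\delta)$. Let $L$ be the constant of Definition~\ref{def:arch} for the set of all $(\theta,x,z)$ with $\norm x_\V,\norm z_\V\le2r$.

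\emph{Step 2: growth along the null space.} Give $K=\{u\in N\mid\norm u_\V\le r\}$ the weak topology of $\V$, and put
\[
 f(u)=\F_0(v^++u)+\lambda\norm u_\V^2,\qquad W(u)=2\lambda\inner{x_0,u}_\V,\qquad \En=f-W .
\]
The function $f$ is deterministic, and it is lower semicontinuous because the embedding is compact. Moreover $\E\max_KW\le w:=2\lambda r\,\E\norm{x_0}_\V$. Apply Lemma~\ref{lem:growth} with $\kappa=p/(32\pi w)$. With probability at least $1-p$, both its conclusion and the bounds of Step~1 hold. We work on this event.

The functions $\En(u)$ and $\reg_0(v^++u)$ differ by a constant. So every $\reg_0$-minimizing solution has the form $x^+=v^++u^+$, where $u^+$ minimizes $\En$ on $K$. Thus
\begin{equation}\label{eq:growth}
 \En(u)-\En(u^+)\ge4\lambda^2\kappa\norm{u-u^+}_*^2\qquad\text{for all }u\in K ,
\end{equation}
and $x^+$ is unique.

\emph{Step 3: comparison at equal residual.} The point $v_\delta+u^+$ has the same image under $\Ao$ as $x_\delta$. It is therefore feasible, and $\reg_\delta(v_\delta+u_\delta)\le\reg_\delta(v_\delta+u^+)$. By orthogonality, the contribution of $v_\delta$ to $\Q$ is the same on both sides. What remains is
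\begin{align}
 \En(u_\delta)-\En(u^+)
 &\le\F_0(v^++u_\delta)-\F_0(v^++u^+)-\F_\delta(v_\delta+u_\delta)+\F_\delta(v_\delta+u^+)\notag\\
 &=-\Delta_{h,k}\ell(\xi),\label{eq:compare}
\end{align}
where
\[
 \xi=(\theta(0),x^+,x^+),\quad h=(0,u_\delta-u^+,u_\delta-u^+),\quad
 k=(\theta(\delta)-\theta(0),v_\delta-v^+,v_\delta-v^+).
\]
In case (b) the right-hand side of \eqref{eq:compare} is at most $2L\abs k$. Then \eqref{eq:growth} gives $4\lambda^2\kappa\sigma^2\norm{u_\delta-u^+}^2\le2L\abs k$. Since $\norm{v_\delta-v^+}$ is bounded, \eqref{eq:main} follows with $\beta=1/2$.

\emph{Step 4: smooth architectures.} We first strengthen \eqref{eq:growth} to growth in the norm of $\X$. There is $C_1$ such that the Ehrling inequality
\begin{equation}\label{eq:ehrling}
 (4L+1)\norm z^2\le2\lambda\norm z_\V^2+C_1\norm z_*^2
\end{equation}
holds on $\V$. Otherwise there would be a sequence bounded in $\V$ with $\norm{z_n}=1$ and $\norm{z_n}_*\to0$. A weak accumulation point $z$ in $\V$ would satisfy $\norm z=1$ and $\norm z_*=0$, which is impossible.

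Put $z=(u_\delta-u^+)/2$. As $u^++z\in K$, we have $\En(u^++z)\ge\En(u^+)$. Smoothness, with both increments equal to $(0,z,z)$, gives
\[
 \En(u_\delta)-\En(u^+)\ge\En(u^++2z)-2\En(u^++z)+\En(u^+)\ge2\lambda\norm z_\V^2-4L\norm z^2 .
\]
Together with \eqref{eq:ehrling} and \eqref{eq:growth}, this yields
\[
 \tfrac14\norm{u_\delta-u^+}^2=\norm z^2\le\Bigl(1+\frac{C_1}{16\lambda^2\kappa}\Bigr)\bigl(\En(u_\delta)-\En(u^+)\bigr).
\]
By \eqref{eq:compare} and smoothness, the last difference is at most $2L\abs k\norm{u_\delta-u^+}$. Hence $\norm{u_\delta-u^+}$ is bounded by a constant times $\abs k$, which proves \eqref{eq:main} with $\beta=1$.

None of $r$, $L$, $\kappa$, $C_1$ depends on $\Ao$, $y$ or $\theta(\cdot)$. The almost sure statement follows by letting $p\to0$.
\end{proof}

\begin{remark}[Scope]
For injective $\Ao$, Step~1 is the whole proof and is the classical conditional stability argument. The new part concerns the null space, where the learned term determines the limit. The constant is independent of the discretization: if \eqref{eq:morozov} is restricted to a closed subspace of $\V$, and $N$, $v^+$, $x^+$, $\omega$ are defined in that subspace, the same $C$ works. The proof also covers NETT. Indeed, minimizers of $\norm{\Ao x-y_\delta}^2+\delta^2\reg_\delta(x)$ are bounded in $\V$, have residual $O(\delta)$ and minimize $\reg_\delta$ on $x_\delta+N$, and nothing else was used.
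\end{remark}

\begin{theorem}[Sharpness]\label{thm:sharp}
In \textup{(b)} and \textup{(c)} let $\X=\U=\V=\R^2$, $\Ao(v,u)=v$, $\lambda=1$ and $x_0=(v_0,u_0)$, so that $\omega(\delta)=\delta$ for $\delta\le1$. The networks below do not depend on $\delta$.
\begin{enumerate}
\item Let $\Ao$ and $\V$ be arbitrary, $\nn=\Id$ and $\delta>0$. There are two exact data, each with $\norm{v^+}_\V\le1$ and compatible with $y_\delta=0$, such that for every $x_0$ each reconstruction from $y_\delta$ has distance at least $\omega(\delta)$ from one of the two solutions $x^+$.
\item There is a Lipschitz map $\nn$ such that, for $y=y_\delta=0$ and every $x_0$ with $v_0\ne0$, the error $\norm{x_\delta-x^+}$ is not $o(\delta^{1/2})$.
\item For each integer $m\ge2$ there is a $C^\infty$ map $\nn$ such that, for every $x_0$ and $y=y_\delta=-2u_0$, the solution $x^+$ is unique and $\norm{x_\delta-x^+}\ge c_m\delta^{1/(2m-1)}$ for small $\delta$, with $c_m>0$.
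\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $v$ attain $\omega(\delta)$. For the data $\pm\Ao v$ the $\reg_0$-minimizing solutions are $\pm v+P_Nx_0$, where $P_N$ is the orthogonal projection of $\V$ onto $N$. Their distance is $2\omega(\delta)$.

For (b) and (c) note that any $\F\ge1/2$ is realized by $\nn(x)=x+(\sqrt{2\F(x)},0)$, and that this map is Lipschitz or $C^\infty$ if $\F$ is.

(b) Let $\delta_k=4^{-k}$, $\Gamma_k=2^{-k}(\mathbb Z+1/2)$ and $\F=1-\phi$, where
\[
 \phi(v,u)=\sup_{j\ge1}\bigl(\min\{\abs v,\delta_j\}-\delta_j/2-\dist(u,\Gamma_j)\bigr)_+ .
\]
The function $\phi$ is Lipschitz, takes values in $[0,1/8]$ and is nondecreasing in $\abs v$. For $\delta_k\le\abs{v_0}$ it follows that $x_{\delta_k}=(\operatorname{sign}(v_0)\delta_k,u_k)$, where $u_k$ minimizes $(u-u_0)^2-\phi(\delta_k,u)$. At $\abs v=\delta_k$ the terms with $j<k$ vanish, and those with $j>k$ are at most $\delta_k/8$. So the objective is at least $-\delta_k/8$ wherever $\dist(u,\Gamma_k)\ge\delta_k/2$. At a point of $\Gamma_k$ nearest to $u_0$ it is at most $\delta_k/4-\delta_k/2$. Hence $\dist(u_k,\Gamma_k)<\delta_k/2$. Since $\dist(\Gamma_k,\Gamma_{k+1})=2^{-k-2}$, we obtain $\abs{u_k-u_{k+1}}\ge\sqrt{\delta_k}/4-\delta_k$, which proves the claim.

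(c) Let $\F(v,u)=1-u^2+(2u)^{2m}-uv+v^2$. Since $(2u)^{2m}\ge2u^2-1/2$, we have $\F\ge1/2$. With $v=y+s$, the regularizer equals $(2u)^{2m}-us+2s^2+bs$ up to a constant, for some $b\in\R$. Thus $x^+=(y,0)$. Minimization in $u$ gives $\abs u=c_m\abs s^{1/(2m-1)}$ and leaves $-c_m'\abs s^{2m/(2m-1)}+2s^2+bs$ with $c_m,c_m'>0$. This function is strictly concave near zero. For small $\delta$, its minimum on $[-\delta,\delta]$ is therefore attained only at $\abs s=\delta$.
\end{proof}

By (c), the exceptional set in Theorem~\ref{thm:main} can neither be removed nor be chosen independently of $y$.

\subsection{Training strategy}\label{sec:train}

It remains to bound $\abs{\theta(\delta)-\theta(0)}$. Consider finitely many training signals $x_i\in\U$ and perturbed signals $x_i+r_{i,j}(\delta)$ that stay bounded in $\U$ for $\delta\in[0,1]$. We keep the risk $\risk_\delta$ of \cite{HKT} and add weight decay of arbitrary strength $\mu>0$ towards an initial value $\theta_*\in\R^P$:
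\begin{equation}\label{eq:train}
 \theta(\delta)\in\argmin_{\theta\in\Theta}\ \risk_\delta(\theta)+\mu\abs{\theta-\theta_*}^2,
 \qquad \risk_\delta(\theta)=\sum_{i,j}\norm{\nn_\theta(x_i+r_{i,j}(\delta))-x_i}^2 .
\end{equation}
Put $\tau(\delta)=\max_{i,j}\norm{r_{i,j}(\delta)-r_{i,j}(0)}$.

\begin{theorem}[Convergence of the trained networks]\label{thm:train}
Let $\beta=1$ for a smooth and $\beta=1/2$ for a Lipschitz architecture. For Lebesgue almost every $\theta_*$, the minimizer $\theta(0)$ is unique, and there is $C$ such that all minimizers in \eqref{eq:train} satisfy $\abs{\theta(\delta)-\theta(0)}\le C\tau(\delta)^\beta$.
\end{theorem}

\begin{proof}
Let $\theta_*$ be standard Gaussian; its law has the same null sets as Lebesgue measure. Apply Lemma~\ref{lem:growth} on $\Theta$ with $f=\risk_0+\mu\abs\cdot^2$ and $W=2\mu\inner{\theta_*,\cdot}$. Almost surely $\theta(0)$ is unique and $f-W$ grows quadratically there. Combining this with the minimality of $\theta(\delta)$ gives, for some $\kappa>0$,
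\[
 \kappa\abs{\theta(\delta)-\theta(0)}^2\le\risk_0(\theta(\delta))-\risk_0(\theta(0))-\risk_\delta(\theta(\delta))+\risk_\delta(\theta(0)).
\]
The right-hand side is a finite sum of terms $-2\Delta_{h,k}\ell$ with $h=(\theta(\delta)-\theta(0),0,0)$ and $k=(0,r_{i,j}(\delta)-r_{i,j}(0),0)$. Each term is at most $4L\tau(\delta)$, and at most $2L\tau(\delta)\abs{\theta(\delta)-\theta(0)}$ in the smooth case.
\end{proof}

\begin{remark}[Truncated SVD perturbations]\label{rem:svd}
In \cite{HKT} the perturbed signals are $\mathbf S_{\alpha_j}(\Ao x_i+z_i)$, where $z_i$ is noise and $\mathbf S_\alpha$ inverts the singular values not smaller than $\sqrt\alpha$. Let $\norm{z_i}\le\delta$. For fixed levels $\alpha_j>0$, as in the experiments of that paper, $\tau(\delta)\le\delta/\min_j\sqrt{\alpha_j}$. Hence
\begin{equation}\label{eq:trainrate}
  \abs{\theta(\delta)-\theta(0)}=O(\delta^\beta).
\end{equation}
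If instead $\alpha_j\to0$ and $\delta^2/\alpha_j\to0$, the perturbed signals tend to $\Ao^+\Ao x_i$, and still $\tau(\delta)\to0$. For $\U=L^\infty$, boundedness can be enforced by clipping the perturbed signals to a fixed interval, which does not increase $\tau$.
\end{remark}

\section{Application}\label{sec:appl}

Let $\X=L^2$ and $\U=L^\infty$ on a bounded domain or a torus. In both model problems below, the networks are trained by \eqref{eq:train} with fixed truncation levels. We fix $\theta_*$ outside the null set of Theorem~\ref{thm:train}, so that \eqref{eq:trainrate} holds, and then draw the prior guess or the tilt.

\subsection{Network architecture}

By a convolutional architecture we mean a map that is built from the input $x$ and the constant function $1$ by finitely many of the following operations: adding two channels, multiplying a channel by an entry of $\theta$, applying a fixed linear operator bounded on $L^1$, $L^2$ and $L^\infty$, and applying an activation function pointwise. Shifts with zero padding, dilations and local averages are such operators. This includes U-Nets with finite stencils and skip connections.

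\begin{lemma}[Regularity]\label{lem:cnn}
A convolutional architecture is Lipschitz if its activations are locally Lipschitz, as ReLU is. It is smooth if their derivatives are locally Lipschitz, as for the standard ELU, softplus and $\tanh$.
\end{lemma}

\begin{proof}
Fix a bounded $B\subseteq\Theta\times L^\infty\times L^\infty$. Consider the maps $\Psi\colon B\to L^\infty$ for which there is $C$ with
\[
 \norm{\Psi(\xi)}_{L^\infty}\le C,\qquad
 \norm{\Psi(\xi)-\Psi(\xi')}_{L^2}\le C\abs{\xi-\xi'},\qquad
 \norm{\Delta_{h,k}\Psi(\xi)}_{L^1}\le C\abs h\abs k .
\]
This class contains $x$, $z$ and the constant functions $1$ and $\theta_i$. It is closed under linear combinations and under the admissible linear operators. Let $\rho$ have a locally Lipschitz derivative. Adding and subtracting $\rho(a_1+a_2-a_0)$ shows, for real numbers in a bounded interval, that
\[
 \abs{\rho(a_3)-\rho(a_2)-\rho(a_1)+\rho(a_0)}
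 \le C'\bigl(\abs{a_3-a_2-a_1+a_0}+\abs{a_1-a_0}\abs{a_2-a_0}\bigr).
\]
By integration and the Cauchy--Schwarz inequality, the class is closed under composition with $\rho$. It is then closed under squares, and so under products. Hence it contains $(\nn_\theta(x)-z)^2$, whose integral is $2\ell(\xi)$. For locally Lipschitz activations, use the same argument with the first two bounds only.
\end{proof}

\subsection{Deconvolution with missing frequencies}

On the $D$-dimensional torus let $\Ao$ be a convolution operator whose multiplier vanishes outside an arbitrary symmetric set $\Sigma\subseteq\mathbb Z^D$ and has modulus comparable to $(1+\abs k)^{-a}$ on $\Sigma$, where $a>0$. Let $\V=H^s$ with $s>D/2$, and denote the Sobolev norms by $\norm\cdot_t$. Let $x_0$ be a non-degenerate centered Gaussian vector in $H^s$ that lies in $H^{2s}$ almost surely.

\begin{theorem}[Sobolev rates]\label{thm:sobolev}
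Let the architecture be convolutional and smooth, and let $y\in\Ao(H^q)$ with $s\le q\le2s$. Almost surely $x^+$ is unique and
\[
 \norm{x_\delta-x^+}_{L^2}=O\bigl(\delta^{q/(q+a)}\bigr).
\]
\end{theorem}

\begin{proof}
Work on the event of Theorem~\ref{thm:main}, with $p$ arbitrary. By \eqref{eq:main} and \eqref{eq:trainrate} it suffices to estimate $z=v_\delta-v^+$. We use the Hilbert scale argument of Natterer \cite{Na}. The space $N^\perp$ consists of the functions in $H^s$ with spectrum in $\Sigma$. Hence $v^+\in H^q$ and $\norm z_{-a}=O(\delta)$. The point $v^++u_\delta$ is feasible and bounded in $\V$. Comparing it with $x_\delta$ gives
\[
 \lambda\norm z_s^2\le2L\norm z_0+2\lambda\abs{\inner{v^+-x_0,z}_s}
 \le\bigl(2L+2\lambda\norm{v^+-x_0}_q\bigr)\norm z_{2s-q}.
\]
Insert the interpolation inequality $\norm z_{2s-q}\le\norm z_{-a}^{(q-s)/(s+a)}\norm z_s^{(2s-q+a)/(s+a)}$. This yields $\norm z_s=O(\delta^{(q-s)/(q+a)})$, and then $\norm z_0\le\norm z_{-a}^{s/(s+a)}\norm z_s^{a/(s+a)}=O(\delta^{q/(q+a)})$.
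\end{proof}

This is the optimal order for complete data \cite{EHN}. It is attained without knowledge of $q$, although the null space may be infinite-dimensional and the regularizer non-convex.

\subsection{Total variation with finitely many measurements}\label{sec:tv}

The experiments of \cite{HKT} combine an ELU network with TV for one-dimensional attenuation correction in photoacoustic tomography. To model this setting with sampled data, let $\Ao\colon L^2(0,1)\to\R^m$ be any bounded linear operator and let
\[
 \Q(x)=\abs{Dx}(0,1)+\abs{\bar x},\qquad \bar x=\int_0^1x(t)\,dt .
\]
The sets $K_M$ are compact in $L^2$ and bounded in $L^\infty$. With a Brownian bridge $B$, an independent standard normal variable $\zeta$ and $\sigma>0$, put
\[
 W(x)=\sigma\Bigl(\zeta\bar x-\int_{(0,1)}B\,dDx\Bigr).
\]
Subtracting $W$ changes the weight of an upward or downward jump at $t$ from $\lambda$ to $\lambda\pm\sigma B(t)$.

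\begin{theorem}[TV rates]\label{thm:tv}
Let the architecture be convolutional, with $\beta=1$ if it is smooth and $\beta=1/2$ if it is Lipschitz. Let $y\in\Ao(BV)$ and let $x_\delta$ be computed with $\reg_\delta^W$. With probability at least $1-4e^{-\lambda^2/(8\sigma^2)}$, the $\reg_0^W$-minimizing solution $x^+$ is unique and $\norm{x_\delta-x^+}_{L^2}=O(\delta^{\beta/2})$.
\end{theorem}

\begin{proof}
Weak convergence in $K_M$ implies weak-$*$ convergence of the derivatives, and $B\in C_0(0,1)$. So $W$ is weakly continuous on $K_M$. The covariance $\min\{s,t\}-st$ of $B$ is also the covariance of $\mathbf 1_{(s,1)}$ and $\mathbf 1_{(t,1)}$ under Lebesgue measure. Hence $\int B\,dDx$ has variance $\norm{x-\bar x}^2$, and $W$ is a Gaussian tilt with $d(x,x')=\sigma\norm{x-x'}$.

We have $\abs W\le\sigma\max\{\abs\zeta,\norm B_\infty\}\Q$. The tail bounds $\Prob(\abs\zeta>t)\le2e^{-t^2/2}$ and $\Prob(\norm B_\infty>t)\le2e^{-2t^2}$ give $\Prob(\Omega)\ge1-4e^{-\lambda^2/(8\sigma^2)}$. Each $\F_\delta$ is Lipschitz on the compact set $K_M$, and $\varepsilon_M(\delta)=O(\delta^\beta)$ by \eqref{eq:trainrate}. Thus Theorem~\ref{thm:general} applies.

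It remains to bound $\gamma$ on $\Omega$. Let $\mathbf J\colon\Ao(BV)\to BV$ be a linear right inverse of $\Ao$. It is bounded because its domain is finite-dimensional. A minimizer $x$ of $\reg_0^W$ subject to $\norm{\Ao x-y}\le\delta$ is bounded in $BV$, uniformly in $\delta$. The point $x+\mathbf J(y-\Ao x)$ solves the exact equation and differs from $x$ by $O(\delta)$ in $BV$. Since $\reg_0^W$ is Lipschitz on bounded subsets of $BV$, we get $\gamma(\delta)=O(\delta)$. Now take $\psi(\delta)=\delta$.
\end{proof}

\section{Summary}\label{sec:summary}

We have strengthened the weak subsequential convergence of DD-Morozov regularization to norm convergence with sharp rates. The Radon--Riesz property of the stabilizing term decides norm convergence. A small random perturbation of that term replaces the assumptions of uniqueness and total nonlinearity, and a random center for the weight decay yields convergence of the trained networks. For smooth architectures and quadratic stabilizing terms with compact sublevel sets, the error in the null space is at most of the order of the error in the visible component plus the parameter error.

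As in \cite{HKT}, the results concern global minimizers, and the error is measured against the solution selected by the limiting regularizer. Here that regularizer includes the random perturbation. We do not address whether the selected solution equals the true signal, or whether a given algorithm finds the global minimizers.

\end{document}
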